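# How Temporal Correlations Use Up Spare Dimensions in Linear Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear recurrent neural network (LRNN) lets one compare the memory a task needs with the memory training builds. For AR(1) inputs, Fokam et al. (2026) found that the best network is a recurrence beside a feedthrough, and observed that training from small random weights builds it once there are two hidden dimensions. We prove that no fixed width extends this success to all stationary inputs. There are three findings. (1) Correlation can use up every spare dimension. On tasks that one or two dimensions solve exactly, gradient flow from *almost every* small initialization converges to a nearly memoryless local minimum, with loss arbitrarily close to that of predicting zero. (2) On sequences of length $T$, a single covariance can cause this at every width below $T/2$. The bound is exact, because from $T/2$ on no bad local minimum exists. (3) Faint correlation is enough. Changing each correlation of an AR(1) input by $O(1/T)$ defeats every width up to $T/20$. In particular, correlations below $3/T$ can stop such a network from learning to add its inputs.

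## 1 Introduction

A recurrent network must be wide enough to represent its task, and it may need to be wider still to learn it. Most theory of learning in LRNNs assumes white inputs (Hardt, Ma, and Recht 2018; Proca et al. 2025; Bordelon et al. 2025).

Fokam et al. (2026) allow the inputs to be correlated in time. For an AR(1) input and a geometric task, they show that the optimal filter is a geometric tail plus a spike on the newest input. In their simulations, one spare dimension is enough for training to find it. They also list the components needed to represent the optimum under other covariances. This suggests a general principle: training from small weights succeeds once the width meets that budget, perhaps with a few dimensions more.

We show that the principle fails by as much as a local minimum can make it fail. Exhibiting a bad local minimum would not establish this, since training might never visit it. We therefore follow the full-matrix gradient flow from the origin to its limit, with no alignment assumption.

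**Our contributions.**

1. We give a linear-algebraic condition under which training from almost every small initialization fails at all widths up to $n$ (Theorem 1).
2. We show that the largest such $n$ is $\lceil T/2\rceil-1$, and that a stable tail plus a spike attains it (Theorem 2).
3. We produce failure with well-conditioned, nearly AR(1) inputs (Theorem 3), and with one stable target on all sufficiently long sequences (Theorem 4).

## 2 Mathematical Setup

### The Task

We use the sequence-to-one setting of Fokam et al. with a single task direction, indexed by lag. A *covariance* is a positive definite symmetric Toeplitz $T\times T$ matrix $C$, with lag-$j$ entry $C_j$. The scalar inputs $x_1,\dots,x_T$ have covariance $C$, and the target is
$$y=\sum_{j=0}^{T-1}w^*_j\,x_{T-j}.$$
We call $(C,w^*)$ a *problem*. Its input–target correlations are $s=Cw^*$, and they may have either sign.

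Our main targets are the filters
$$w^{\lambda,\rho}_0=1,\qquad w^{\lambda,\rho}_j=(\lambda-\rho)\lambda^{j-1}\quad(j\ge1).$$
Up to scale and the oldest entry, this is the optimum that Fokam et al. derive for task rate $\lambda$ and input correlation $\rho$.

### The Architecture

A network of width $N$ has input weights $a\in\mathbb R^N$, recurrent weights $B\in\mathbb R^{N\times N}$ and output weights $c\in\mathbb R^N$. Write $\theta=(a,B,c)$. Its output is $\sum_jw_jx_{T-j}$, with *taps*
$$w_j=c^\top B^ja .$$
The eigenvalues of $B$ are its *memory dials*. Two dimensions, with dials $\lambda$ and $0$, represent $w^{\lambda,\rho}$ exactly. One suffices when $\rho=0$.

### The Objective Function

With $\|v\|_C^2=v^\top Cv$, the population loss and its gradient flow are
$$L=\tfrac12\|w-w^*\|_C^2,\qquad \dot\theta=-\nabla L .$$
Predicting zero has loss $L_0=\frac12\|w^*\|_C^2$. Scaling $C$ only rescales training time, so we may always normalize $C_0=1$.

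**Definition.** A problem is an *$(n,\varepsilon)$-trap* if there is $\sigma>0$ with the following property. For every width $1\le N\le n$ and Lebesgue-almost every $\theta(0)$ with $\|\theta(0)\|<\sigma$, gradient flow converges to a local minimum where $L>(1-\varepsilon)L_0$ and every dial has modulus below $\varepsilon$.

On a trap, training from independent centered Gaussian weights fails with probability tending to one as their scale tends to zero. Training for longer does not help.

## 3 Findings

All three findings rest on one construction, proved in Appendices A–C. Appendix D supplies the covariances, and Appendix E proves the matching upper bound.

### Correlation Can Use Up Every Spare Dimension

We start from a covariance under which the target is uncorrelated with the most recent inputs, and then perturb it.

**Theorem 1 (the trap criterion).** *Let $1\le n<T/2$. Suppose a target $w^*$ and a covariance $C^0$ satisfy:*

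- **(H1)** *$(C^0w^*)_j=0$ for $0\le j<2n$.*
- **(H2)** *As $\Delta$ ranges over the symmetric Toeplitz matrices, the first $2n+1$ entries of $\Delta w^*$ range over all of $\mathbb R^{2n+1}$.*

*Then for every $\varepsilon>0$ there are covariances $C$, arbitrarily close to $C^0$, such that $(C,w^*)$ and all sufficiently close problems are $(n,\varepsilon)$-traps.*

In these problems training recruits dimensions one at a time. Each starts with its dial near zero, and its gain takes the sign of the correlation between the current error and the newest input. The covariance keeps that sign wrong at every stage. Each recruited dimension settles in a shallow well near zero, until none is left.

A small example shows the shape of a well. Take $T=3$, $C_0=1$, $C_1=C_2=-\frac13$ and $w^*=-(1,2,4)$. One dimension with gain $-1$ solves the task. However, $s=(1,-\frac13,-3)$, so training begins by building a positive gain. For $w=g(1,b,b^2)$,
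$$L=\tfrac{32}{35}L_0+\tfrac83\,gb^2+\tfrac12\|w-(1,0,0)\|_C^2 .$$
No positive gain does better than a pure feedthrough. The proof builds $n$ such wells and shows that training fills all of them.

### The Limit Is Half the Sequence Length

Identify a vector $v\in\mathbb R^T$ with the polynomial $v(z)=\sum_jv_jz^j$.

**Theorem 2 (the width boundary).** *Let $T\ge3$.*

*(a) Suppose $w^*(z)$ has degree $T-1$ and all its zeros lie in the open unit disk. For every $\varepsilon>0$, some covariance $C$ makes $(C,w^*)$ a $(\lceil T/2\rceil-1,\varepsilon)$-trap. This applies to the stable width-two target $w^{\lambda,-1/2}$ for all $\lambda<1$ close enough to $1$. It also applies to the width-one target $w^{\lambda,0}$ for every $\lambda>1$.*

*(b) If $N\ge T/2$, then in every problem each local minimum has zero loss.*

A guarantee that covers all stationary inputs must therefore ask for width at least $\lceil T/2\rceil$, even when the target is one recurrence and one feedthrough. That is the width needed to represent a generic filter of length $T$.

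Part (b) is an elementary consequence of realization theory, included to show that (a) cannot be improved. It rules out traps but does not assert that training converges.

### Faint Correlation Is Enough

The covariances of Theorem 2 may be strongly correlated and ill-conditioned. Removing both features costs only a constant factor in the width.

**Theorem 3 (traps beside AR(1)).** *Fix $0\le\rho<1$ and let $A$ be the AR(1) covariance, $A_j=\rho^j$. For all $T\ge T_0(\rho)$ and all $\varepsilon>0$, there is a covariance with*
$$C_0=1,\qquad |C_j-\rho^j|<\frac{1+\rho}{1-\rho}\cdot\frac3T\quad(j\ge1),\qquad \tfrac1{10}A\prec C\prec2A,$$
*such that $(C,w^{\lambda,\rho})$ is a $(\lfloor T/20\rfloor,\varepsilon)$-trap for all $\lambda$ in a neighborhood of $1$.*

At $\rho=0$ and $\lambda=1$, the task is to add the inputs, and one dimension does it exactly. Every correlation is smaller than $3/T$ in absolute value, and $C$ has condition number below $20$. Yet at every width up to $T/20$, the trained network explains less than a fraction $\varepsilon$ of the variance of the sum.

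Here the target filter stays fixed while the covariance changes, so $s$ changes too. The simulations of Fokam et al. keep $s$ geometric and the input exactly AR(1), and the theorem does not contradict them.

So far the target's memory has been as long as the sequence. Failure also occurs when it is much shorter.

**Theorem 4 (traps on all long sequences).** *For every $n\ge1$ and $\varepsilon>0$ there is $0<\eta<\frac13$ such that the stable width-two target*
$$w^*_j=2(1-3\eta)^j-(1-\eta)^j$$
*has the following property. For every $T\ge\eta^{-2}$, some covariance with $C_0=1$ and $|C_j|<\varepsilon$ for $j\ge1$ makes $(C,w^*)$ an $(n,\varepsilon)$-trap.*

## 4 Related Work

**Learning dynamics of linear recurrent networks.** Fokam et al. (2026) extend the framework of Proca et al. (2025) to correlated inputs, and their recruitment experiment is the source of our question. For white inputs, Hardt, Ma, and Recht (2018) show that extra states weaken the assumptions under which projected gradient descent learns a linear system. Bordelon et al. (2025) describe how a single growing eigenvalue learns to integrate white noise. Theorem 3 shows that weak correlation can prevent integration from being learned.

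**Local minima under colored inputs.** False minima of the output-error criterion are classical in system identification and adaptive filtering (Söderström and Stoica 1982; Fan and Nayeri 1989). Leblond, Saff, and Wielonsky (2002) show that, in weighted $H^2$ approximation of a rational target, the critical point is unique only under restrictive conditions. These results concern which critical points exist. To our knowledge, no earlier result forces a dense, overparameterized LRNN into a bad minimum from almost every small initialization.

**Data that misleads a state-space model.** The closest dynamical counterexample is that of Slutzky et al. (2025), whose teacher is also an integrator beside a feedthrough. They train a diagonal recurrence with frozen input and output weights, and show that special training sequences spoil generalization. In our examples all weights train, the input is stationary, and the training loss itself stays high.

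**Saddle-to-saddle learning.** The idea that small initialization adds one unit at a time is developed by Li, Luo, and Lyu (2021), Jacot et al. (2021), and Zhang, Saxe, and Latham (2025). Appendix B makes it rigorous for our problems using the broken-trajectory argument of Morse–Bott theory. Reading the taps of a symmetric network as moments of a measure follows Cohen-Karlik et al. (2023). Our main new ingredient is the covariance of Appendix C, which controls every transition in the sequence.

## 5 Conclusion

Under correlated inputs, the width that represents a task does not bound the width that learns it. A recurrence and a feedthrough can solve the task exactly while training fails at every width below half the sequence length.

These are worst-case results. The traps contain open sets of problems, but we do not estimate the size of those sets or the radius $\sigma$. Our results also do not cover initializations that spread the dials toward the unit circle.

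## A. Rungs and Their Exit Paths

This appendix describes the critical points that training visits and how it leaves them. The flow exists for all positive times, since its length on $[0,t]$ is at most $\sqrt{tL(\theta(0))}$. We use three standard facts about gradient flows of real analytic functions.

- **(F1)** A bounded forward trajectory converges to a critical point (Łojasiewicz's theorem; see Absil, Mahony, and Andrews 2005).
- **(F2)** The initial points that converge to a critical point with a negative Hessian eigenvalue form a null set (Lee et al. 2019, applied to the time-one map).
- **(F3)** Let $U$ be the negative eigenspace of the Hessian at a critical point $p$. A trajectory tends to $p$ exponentially fast as $t\to-\infty$ exactly when it lies, for all sufficiently negative $t$, on the local strong unstable manifold. This manifold is a graph over a ball in $U$, tangent to $U$. It varies continuously when the function and $p$ vary smoothly and $\dim U$ stays fixed (Hirsch, Pugh, and Shub 1977).

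**Symmetries.** The taps are unchanged by a change of basis $(Ga,GBG^{-1},G^{-\top}c)$ and by the transposition $(c,B^\top,a)$. We call an orthogonal change of basis a *rotation*. Rotations and transposition are isometries, so they commute with the flow. Networks $\theta\oplus0$ padded with zero dimensions form an invariant subspace, on which the flow is that of $\theta$.

**Symmetric networks.** The *residual* is $r=C(w^*-w)=-\nabla_wL$, read as a polynomial. A network is *symmetric* if $a=c$ and $B=B^\top$, and the flow preserves this property. In an orthonormal eigenbasis of $B$, with eigenvalues $b_i$,
$$w_j=\int z^j\,d\nu,\qquad \nu=\sum_ia_i^2\delta_{b_i}.$$
We write $w(\nu)$, $L(\nu)$ and $r_\nu$ accordingly. Note that $\langle v,w(\nu)\rangle=\int v\,d\nu$ for $v\in\mathbb R^T$. In the same basis,
$$\dot a_i=a_i\,r_\nu(b_i),\qquad \dot B_{ii}=a_i^2\,r_\nu'(b_i).\tag{A.1}$$
Call $\nu$ *critical* if $r_\nu=r_\nu'=0$ at each of its atoms. By (A.1), a critical symmetric network has a critical measure.

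**Rungs.** A *rung of order $k$* is a measure $\nu=\sum_{i=1}^kg_i\delta_{b_i}$, with positive gains $g_i$ and distinct real dials $b_i$, at which
$$E_k(g,b)=L\Big(\sum_ig_i\delta_{b_i}\Big)$$
has zero gradient and positive definite Hessian. A rung is a critical measure. Its network is $\theta_\nu=(\sqrt g,\operatorname{diag}b,\sqrt g)$. The zero measure is the rung of order $0$.

**Lemma 1 (the flow near a rung).** *Let $\nu$ be a rung of order $k$, and let $p=\theta_\nu\oplus0$ have width $N\ge k$. If $N>k$, assume $r_\nu(0)>0$. Put $\psi=\operatorname{sign}(L-L(p))\,|L-L(p)|^{1/2}$.*

*(a) The Hessian at $p$ has exactly $N-k$ negative eigenvalues.*

*(b) On a small closed ball $D$ around $p$, we have $|\psi|\le K\|\nabla L\|$ for some constant $K$. Any trajectory segment in $D$ has length at most $2K$ times the decrease of $\psi$ along it.*

*(c) If $N=k$, every trajectory starting close enough to $p$ converges to a local minimum that equals $p$ up to a change of basis.*

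*(d) If $N>k$, there is a nonconstant trajectory of symmetric networks of width $k+1$ that tends to $\theta_\nu\oplus0$ as $t\to-\infty$. We call it the exit path of $\nu$. Up to a time shift, every nonconstant trajectory tending to $p$ as $t\to-\infty$ is a rotation of the padded exit path.*

**Step 1: Local coordinates separate the spare dimensions.** If $N>k$, no $b_i$ is zero, because $r_\nu(b_i)=0<r_\nu(0)$. Start from
$$(\sqrt g,\operatorname{diag}b,\sqrt g)\oplus(a',B',c')$$
and apply the change of basis $I+G$, where the lower right $(N-k)\times(N-k)$ block of $G$ is zero. The variables $(G,g,b,a',B',c')$ number $N^2+2N$.

We check that the differential of this map at $p$ is injective. Suppose it kills a variation. Put $b_i=0$ for $i>k$. Outside the lower right block, the off-diagonal entries of $B$ vary by $G_{il}(b_l-b_i)$, so $G$ is diagonal. The other entries of $B$ give $\delta b=0$ and $B'=0$. For $i\le k$, the entries $a_i$ and $c_i$ vary by $\delta\sqrt{g_i}\pm G_{ii}\sqrt{g_i}$, so $\delta g=0$ and $G=0$. The remaining entries give $a'=c'=0$. The variables are therefore local coordinates.

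**Step 2: The critical set is a nondegenerate manifold.** The spare block adds $c'^\top B'^ja'$ to tap $j$. Hence $L$ does not depend on $G$, and
$$L=E_k(g,b)-r_\nu(0)\,c'^\top a'+\text{terms of order at least three}.$$
Fixing $(g,b)$ at the rung and setting $a'=c'=0$ gives a manifold of critical points. Transverse to it, the Hessian is nondegenerate with $N-k$ negative eigenvalues. This proves (a).

At distance $\delta$ from this manifold, $|L-L(p)|=O(\delta^2)$, while $\|\nabla L\|$ is at least a constant times $\delta$. So $|\psi|\le K\|\nabla L\|$. Wherever $\psi\ne0$,
$$-\dot\psi=\frac{\|\nabla L\|^2}{2|\psi|}\ge\frac{\|\dot\theta\|}{2K}.$$
A nonconstant trajectory has $\psi=0$ at most once, so integrating proves (b).

If $N=k$, then $\psi\ge0$ near $p$. By (b), a trajectory starting close to $p$ stays in $D$ and converges to a point of the critical manifold. That manifold consists of changes of basis of $p$, which proves (c).

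**Step 3: One spare dimension has one exit.** Suppose a nonconstant trajectory tends to $p$ backward in time. While it is in $D$, the gap $f=L(p)-L>0$ satisfies $\dot f\ge f/K^2$. By the length bound in (b), the convergence is exponential, so (F3) applies.

Let $N=k+1$. The unstable manifold is then a curve. The symmetric subspace contains the negative direction $a'=c'$, so applying (F3) inside that subspace shows that the curve consists of symmetric networks.

Reflection of the last hidden coordinate fixes $p$ and preserves the line $U$. On the fixed subspace of the reflection the spare dimension is disconnected, so the Hessian there is positive semidefinite. The reflection therefore acts as $-1$ on $U$ and exchanges the two branches of the curve. Take either branch as the exit path.

**Step 4: Further spare dimensions only rotate the exit.** Let $\xi$ be a unit vector spanning the line $U$ of Step 3. It is odd under the reflection, so its only nonzero entries link the new coordinate to the old coordinates, the input and the output.

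At width $N$, rotations of the last $N-k$ coordinates move the padded vector $\xi$ over the unit sphere of an $(N-k)$-dimensional subspace. This subspace lies in the negative eigenspace, and by (a) equals it. The rotated exit paths lie on the unstable manifold and project onto a punctured ball of that eigenspace. Since the manifold is a graph, they exhaust it near $p$. This proves (d). ∎

## B. Ladders and Small Initial Weights

A *ladder of height $n$* is a sequence of rungs $\nu_0,\dots,\nu_n$, of orders $0,\dots,n$, such that for each $k<n$:

- $r_{\nu_k}(0)>0$;
- the exit path of $\nu_k$ converges to a rotation of $\theta_{\nu_{k+1}}$.

**Lemma 2 (training follows a ladder).** *Suppose a problem has a ladder of height $n$, and let $N\le n$. From almost every sufficiently small initialization of width $N$, gradient flow converges to a local minimum equal to $\theta_{\nu_N}$ up to a change of basis.*

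**Step 1: It suffices to follow a sequence of initializations.** Discard the null set of (F2), which is invariant under rotations. If the claim fails, there are undiscarded trajectories $\theta^m$ with $\theta^m(0)\to0$, none of which has the stated limit.

Put $p_k=\theta_{\nu_k}\oplus0$. We show by induction that, after passing to a subsequence and applying a rotation, there are times $t_m$ with $\theta^m(t_m)\to p_k$. This holds for $k=0$. At $k=N$ it contradicts Lemma 1(c).

**Step 2: The trajectories leave each saddle.** Suppose the assertion holds for some $k<N$. Shrink the ball $D$ around $p_k$ so that the Hessian has a negative eigenvalue throughout it. By (F1) and (F2), $\theta^m$ cannot stay in $D$ forever. Let $t_m'$ be its first time on $\partial D$ after $t_m$.

Pass to a subsequence with $\theta^m(t_m')\to q\in\partial D$. Since $p_k$ is an equilibrium, $t_m'-t_m\to\infty$. The trajectory $\zeta$ with $\zeta(0)=q$ therefore stays in $D$ for all $t\le0$.

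**Step 3: They leave along the exit path.** By Lemma 1(b), the backward half of $\zeta$ has finite length. It converges to a critical point in $D$, where $\psi=0$. For fixed $t\le0$, apply the length bound to $\theta^m$ between times $t_m$ and $t_m'+t$, and let $m\to\infty$. This gives
$$\|\zeta(t)-p_k\|\le2K\,|\psi(\zeta(t))|.$$
Thus $\zeta(t)\to p_k$ as $t\to-\infty$. By Lemma 1(d), $\zeta$ is a rotated, padded exit path, so it converges forward to a rotation of $p_{k+1}$. Continuity of the flow on finite time intervals and a diagonal subsequence complete the induction. ∎

**Lemma 3 (ladders persist).** *If a problem has a ladder, then every sufficiently close problem has a ladder of the same height. Its rungs vary continuously. The rung of order $k$ is the only critical point of $E_k$ in a fixed neighborhood of the original rung.*

*Proof.* Around each rung choose a small closed ball $V_k$ in the variables $(g,b)$, on which the gains are positive, the dials are distinct and the Hessian of $E_k$ is positive definite. For close problems, the implicit function theorem gives a smoothly varying critical point in $V_k$, which is unique by convexity. The inequalities $r_{\nu_k}(0)>0$ persist.

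By (F3), a point on each exit path varies continuously with the problem. At a fixed large time, the perturbed path is therefore a symmetric network whose gains and dials lie in $V_{k+1}$, with loss below the minimum of $E_{k+1}$ on $\partial V_{k+1}$. Its gains and dials can never leave $V_{k+1}$, so the path is bounded. By (F1) it converges, and the measure of its limit must be the unique critical point in $V_{k+1}$. ∎

## C. Construction of the Trap

This appendix proves Theorem 1. Steps 1–3 set up a family of covariances, and Steps 4–7 build a ladder inside it, one rung at a time.

**Step 1: The covariance can prescribe $n$ wells.** By (H2), we may move $C^0$ slightly so that (H1) still holds and $(C^0w^*)_{2n}\ne0$. The isometry $c\mapsto-c$ exchanges the targets $\pm w^*$, so we may assume this entry is negative. Then
$$C^0w^*=-z^{2n}h_0(z),\qquad h_0(0)>0 .$$

For parameters $(\gamma,\beta)\in\mathbb R^n\times\mathbb R^n$ near the origin, put
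$$\mu=\sum_{i=1}^n\gamma_i\delta_{\beta_i},\qquad Q(z)=\prod_{i=1}^n(z-\beta_i).$$
By (H2), there is a $2n$-dimensional space of symmetric Toeplitz matrices $\Delta$ on which the map to the first $2n$ entries of $\Delta w^*$ is bijective. Within this space, require that $Q^2$ divide $(C^0+\Delta)(w^*-w(\mu))$.

Vanishing of the remainder is a square linear system for $\Delta$, with coefficients continuous in $(\gamma,\beta)$. At the origin it is nonsingular and has solution $\Delta=0$. We obtain a covariance $C$ and a polynomial $h$, continuous in the parameters and equal to $C^0$ and $h_0$ at the origin, with
$$C\,(w^*-w(\mu))=-Q^2h .$$

For any finitely supported measure $\nu$, write $u=w(\mu)-w(\nu)$. Expanding the quadratic loss at $w(\mu)$, and using $\int Q^2h\,d\mu=0$, gives
$$r_\nu=-Q^2h+Cu,\tag{C.1}$$
$$L(\nu)=L(\mu)+\int Q^2h\,d\nu+\tfrac12\|u\|_C^2.\tag{C.2}$$

**Step 2: Dials on a ladder stay small.** Choose $0<R<\varepsilon$ such that $h_0>0$ and $z\,(z^{2n}h_0)'>0$ for real $0<|z|\le R$. Restrict the parameters to $\gamma\ge0$ and to an open neighborhood of the origin small enough that:

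1. $C$ is as close to $C^0$ as desired, and $L(\mu)>(1-\varepsilon)L_0$.
2. All $|\beta_i|<R/2$, and $h>0$ on $[-R,R]$.
3. If $\nu\ge0$ is supported in $[-R,R]$ and $L(\nu)\le L_0$, then $z\,r_\nu'(z)<0$ for $R/2\le|z|\le R$.

To arrange the third condition, compare (C.2) at $\nu$ and at the zero measure. This gives $\|u\|_C\le\|w(\mu)\|_C$. By (C.1), $r_\nu$ then tends to $-z^{2n}h_0$, uniformly in $\nu$, as the parameters tend to zero.

Let $\phi(z)=\max(|z|-R/2,0)^2$. Along a symmetric trajectory with $L\le L_0$, as long as the dials lie in $[-R,R]$, equation (A.1) gives
$$\frac{d}{dt}\operatorname{tr}\phi(B)=\int\phi'\,r_\nu'\,d\nu\le0 .$$
So an exit path from a rung with loss at most $L_0$ and dials in $[-R/2,R/2]$ keeps its dials in that interval. By induction from $\nu_0$, this holds along any ladder, and on the exit path of its top rung when that exists.

**Step 3: The prescribed measure is a rung.** Suppose $\mu$ has $k$ distinct atoms. Near $\mu$, equation (C.2) gives $E_k-L(\mu)\ge\frac12\|u\|_C^2$. The map $(g,b)\mapsto w$ has injective differential there, by Hermite interpolation and $2k\le T$. Hence $E_k$ grows at least quadratically, and $\mu$ is a rung.

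**Step 4: Add a small atom at zero.** We prove the following by induction on $k\le n$.

> There are parameters with $\gamma_1,\dots,\gamma_k>0$, with $\beta_1,\dots,\beta_k$ distinct and nonzero, and with all other entries zero, whose problem has a ladder of height $k$ ending at $\mu$.

For $k=0$, take the origin. Suppose the statement holds for some $k<n$. Set $\gamma_{k+1}=\eta>0$ and keep $\beta_{k+1}=0$. The prescribed measure becomes $\mu_\eta=\mu+\eta\delta_0$, while
$$Q=z^{n-k}\prod_{i\le k}(z-\beta_i)$$
does not change. By Lemma 3, for small $\eta$ the new problem has a ladder of height $k$, whose top rung $\nu_\eta$ tends to $\mu$ as $\eta\to0$. From here on, $C$, $h$, $L$ and $u$ refer to the new problem.

Let $\mathcal F_\eta$ be the set of nonnegative critical measures on $[-R,R]$ with at most $k+1$ atoms and loss at most $L(\nu_\eta)$. It contains $\nu_\eta$. All limits and constants below are uniform over $\nu\in\mathcal F_\eta$ as $\eta\to0$.

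Since $L(\nu_\eta)-L(\mu_\eta)\to0$, equation (C.2) gives $u\to0$, and then (C.1) gives $r_\nu+Q^2h\to0$. The atoms of $\nu$ are zeros of $r_\nu$, so they approach the set $\{0,\beta_1,\dots,\beta_k\}$.

Each $\beta_i$ with $i\le k$ is a simple zero of $Q$. We can therefore fix disjoint intervals $I_i$ around these points, away from zero, on which $r_\nu''<0$ for all small $\eta$.

The total mass $w_0(\nu)$ is bounded. Pairing $u\to0$ with the Lagrange polynomials of $\{0,\beta_1,\dots,\beta_k\}$ shows that $\nu(I_i)\to\gamma_i>0$. Thus $I_i$ contains an atom $b_i$, where $r_\nu=r_\nu'=0$. Strict concavity shows that it is the only atom in $I_i$, and that
$$r_\nu(\beta_i)\le0\qquad(i\le k).\tag{C.3}$$

**Step 5: The next dimension starts with positive gain.** We compute $\langle r_\nu,u\rangle$ in two ways, first by (C.1) and then using $\int r_\nu\,d\nu=0$:
$$\int Q^2h\,d\nu+\|u\|_C^2=\sum_{i\le k}\gamma_i\,r_\nu(\beta_i)+\eta\,r_\nu(0).$$
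By (C.3),
$$\|u\|_C^2\le\eta\,r_\nu(0).\tag{C.4}$$

The supports of $\nu$ and $\mu_\eta$ together contain at most $2k+2\le T$ points. By the Vandermonde determinant, $u=0$ only if $\nu=\mu_\eta$. The measure $\nu_\eta$ has only $k$ atoms, so for it $u\ne0$. Equation (C.4) now gives $r_{\nu_\eta}(0)>0$, and so $\nu_\eta$ has an exit path.

**Step 6: That path has only one possible destination.** We show that $\mathcal F_\eta\subseteq\{\nu_\eta,\mu_\eta\}$ for small $\eta$.

If $\nu\in\mathcal F_\eta$ has $k$ atoms, its gains and dials tend to those of $\mu$. The uniqueness in Lemma 3 gives $\nu=\nu_\eta$.

Otherwise $\nu$ has one further atom $b$, and $b\to0$. We may write $Q^2h=z^{2m}H$, with $m=n-k\ge1$ and $H(0)$ bounded below by a positive constant. Its second derivative is
$$z^{2m-2}\big(2m(2m-1)H+4mzH'+z^2H''\big),$$
which is nonnegative on a fixed interval around zero. By (C.1), $r_\nu''\le K_1\|u\|_C$ on that interval. Since $r_\nu(b)=r_\nu'(b)=0$, Taylor's theorem gives $r_\nu(0)\le K_1\|u\|_C\,b^2$. Together with (C.4), this yields
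$$\|u\|_C\le K_1\eta\,b^2.\tag{C.5}$$

For a bound in the other direction, take
$$P(z)=(z-b)\prod_{i\le k}(z-b_i)(z-\beta_i).$$
This polynomial has degree $2k+1<T$ and bounded coefficients. It vanishes at every atom of $\nu$ and at every nonzero atom of $\mu_\eta$, so $\langle P,u\rangle=\eta P(0)$. The $b_i$ and $\beta_i$ stay away from zero, and hence
$$\eta\,|b|\le K_2\|u\|_C.\tag{C.6}$$

Combining (C.5) and (C.6) gives $|b|\le K_1K_2b^2$. Since $b\to0$, this forces $b=0$ for small $\eta$. Then (C.5) gives $u=0$, so $\nu=\mu_\eta$.

**Step 7: The ladder grows by one rung.** Fix a small $\eta$. On the exit path of $\nu_\eta$, Step 2 bounds the symmetric matrix $B$. Also $\|a\|^2=w_0$ is bounded, because the loss is bounded and $C\succ0$.

By (F1), the path converges to a critical symmetric network of width $k+1$, with loss strictly below $L(\nu_\eta)$. By Step 6 its measure is $\mu_\eta$, which has $k+1$ distinct atoms. The limit is therefore a rotation of $\theta_{\mu_\eta}$. By Step 3, we have a ladder of height $k+1$.

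Now move $\beta_{k+1}$ from zero to a sufficiently small nonzero value. The ladder persists by Lemma 3. The new prescribed measure is a nearby rung by Step 3, so by uniqueness it is the top of the new ladder. This completes the induction.

At $k=n$, every rung has loss at least $L(\mu)>(1-\varepsilon)L_0$ and dials of modulus below $\varepsilon$. By Lemma 3, the ladder and these strict inequalities persist for all close problems. By Lemma 2, each such problem is an $(n,\varepsilon)$-trap. This proves Theorem 1. ∎

## D. Covariances That Meet the Criterion

**Step 1: Proof of Theorem 2(a).** Use the Bernstein–Szegő weight (Szegő 1939),
$$C^0_j=\frac1{2\pi}\int_0^{2\pi}\frac{e^{ij\omega}}{|w^*(e^{i\omega})|^2}\,d\omega .$$
The weight is positive and even, so $C^0$ is a covariance. The reversed polynomial $w^\sharp(z)=z^{T-1}w^*(1/z)$ has no zero in the closed unit disk. By Cauchy's theorem,
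$$(C^0w^*)_j=\frac1{2\pi}\int_0^{2\pi}\frac{e^{i(T-1-j)\omega}}{w^\sharp(e^{i\omega})}\,d\omega=0\qquad(j<T-1).$$
This gives (H1) for $n=\lceil T/2\rceil-1$.

For (H2), suppose $v\in\mathbb R^T$ is orthogonal to every $\Delta w^*$. Taking $\Delta_j=\cos j\omega$ shows that $\operatorname{Re}(v/w^*)=0$ on the unit circle. The function $v/w^*$ is holomorphic on $|z|\ge1$, including infinity, so it is an imaginary constant. Its coefficients are real, so $v=0$. Hence $\Delta\mapsto\Delta w^*$ is onto $\mathbb R^T$, and Theorem 1 applies.

It remains to check the two examples. The zeros of $w^{\lambda,0}$ have modulus $1/\lambda$. For the other target,
$$(1-z)\,w^{1,-1/2}(z)=1+\tfrac12z-\tfrac32z^T .$$
If $|z|\ge1$ and $z\ne1$, then $|1+z/2|<\frac32|z|^T$. Also $w^{1,-1/2}(1)>0$. So all zeros lie in the open disk, and they stay there for $\lambda$ near $1$. ∎

**Step 2: A faint echo hides the target of Theorem 3.** Let $w^*=w^{1,\rho}=(1,1-\rho,\dots,1-\rho)$ and $n=\lfloor T/20\rfloor$. For any symmetric Toeplitz $C$, the vector $s=Cw^*$ satisfies
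$$s_0=C_0+(1-\rho)\sum_{j\ge1}C_j,\qquad s_j-s_{j-1}=C_j-\rho\,C_{j-1}-(1-\rho)\,C_{T-j}.\tag{D.1}$$
The entries $C_{T-1},\dots,C_{T-2n}$ control the first $2n$ differences independently. The entry $C_{2n+1}$ changes $s_0$ and none of these differences. This proves (H2).

Define
$$C^0_j=\begin{cases}\rho^j,&0\le j\le T/2,\\ -\kappa_T/(8n),&T-10n<j\le T-2n,\\ 0,&\text{otherwise,}\end{cases}\qquad \kappa_T=\frac1{1-\rho}+\sum_{j=1}^{\lfloor T/2\rfloor}\rho^j .$$
The negative band contains $8n$ lags, all greater than $T/2$. By (D.1), $s_0=0$ and $s_j=s_{j-1}$ for $1\le j<2n$. This is (H1).

**Step 3: The echo keeps the covariance well conditioned.** Let $M$ be the symmetric Toeplitz matrix equal to $1/(8n)$ on the band and zero elsewhere. Put $\kappa=(1+\rho)/(1-\rho)$. As $T\to\infty$,
$$\|C^0-(A-\kappa M)\|\to0 .$$

The upper triangle $M_+$ of $M$ has disjoint row and column supports, because its lags exceed $T/2$. Therefore
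$$\|M\|^2\le\|M_+\|_F^2=\frac1{64n^2}\sum_{l=2n}^{10n-1}l<\frac34 .$$

The matrix $A^{-1}$ is tridiagonal with bounded entries. Every row except the first and last is $(-\rho,\,1+\rho^2,\,-\rho)/(1-\rho^2)$, which sums to $1/\kappa$. Each column of $M$ is piecewise constant with at most four jumps. So each column of $\kappa A^{-1}M-M$ has $O(1)$ nonzero entries, each of size $O(1/T)$, and the whole matrix has Frobenius norm $O(T^{-1/2})$. It follows that
$$\|A^{-1}C^0-I\|\le\tfrac{\sqrt3}{2}+o(1)<0.9$$
for large $T$. Hence $\frac1{10}A\prec C^0\prec2A$, and in particular $C^0$ is a covariance. Also
$$|C^0_j-\rho^j|\le(2.5+o(1))\,\kappa/T<3\kappa/T .$$

These strict inequalities survive the small perturbation of Theorem 1 and the normalization $C_0=1$. The openness in Theorem 1 covers $\lambda$ near $1$. This proves Theorem 3. ∎

**Step 4: Proof of Theorem 4.** Let $J$ be the all-ones matrix, and let $S_l$ be the symmetric Toeplitz matrix with ones at lag $l$ and zeros elsewhere. Consider
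$$C(t)=I+\eta\,t_0J+\sum_{l=1}^{2n}t_lS_l .$$
As $\eta\to0$, uniformly over $T\ge\eta^{-2}$, each fixed tap $w^*_j$ tends to $1$, and $\eta\sum_{j<T}w^*_j\to\frac23-1=-\frac13$. For $0\le j\le2n$, the affine function $t\mapsto(C(t)w^*)_j$ therefore tends to
$$1-\frac{t_0}3+\sum_{l=1}^{2n}t_l+\sum_{l=1}^{j}t_l .$$
Taking successive differences shows that this limiting affine map is invertible, with zero at $t=(3,0,\dots,0)$.

For small $\eta$, the actual map is also invertible, which gives (H2). Its zero $t^*$ tends to $(3,0,\dots,0)$, and $C^0=C(t^*)$ satisfies (H1). This matrix is positive definite, because $J\succeq0$ and $\|\sum_{l\ge1}t_l^*S_l\|\to0$. Its entries tend uniformly to those of $I$. Apply Theorem 1 and normalize. ∎

## E. No Bad Minima at Half the Sequence Length

This appendix proves Theorem 2(b) with standard tools of realization theory (Kailath 1980). Let $2N\ge T$, and let $\theta$ be a local minimum with residual $r$. We must show that $r=0$. The gradients in $c$ and $a$ give $r(B)a=0$ and $r(B)^\top c=0$.

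**Step 1: An unused dimension forces zero residual.** Suppose the vectors $B^ja$ do not span $\mathbb R^N$. After a rotation, $a=(a_1,0)$, $c=(c_1,c_2)$, and $B$ is block upper triangular with a nonempty lower right block $Z$.

The taps do not depend on $(Z,c_2)$. Every nearby choice of $(Z,c_2)$ is therefore also a local minimum, with the same residual. The lower block of $r(B)^\top c$ is $r(Z)^\top c_2$ plus a term independent of $c_2$. Varying $c_2$ gives $r(Z)=0$, and this holds for all nearby $Z$. Replacing $Z$ by $Z+tI$ gives infinitely many zeros of $r$, so $r=0$.

By transposition, the same holds if the vectors $(B^\top)^jc$ do not span.

**Step 2: A fully used network also has zero residual.** Suppose both families span. Then $r(B)a=0$ implies $r=\chi f$, where $\chi$ is the characteristic polynomial of $B$ and $\deg f\le T-1-N<N$.

The matrix $B_t=B+t\,av^\top$ has characteristic polynomial $\chi+tq$, where $q(z)=-v^\top\operatorname{adj}(zI-B)\,a$. Since the vectors $B^ja$ span, $q$ ranges over all polynomials of degree below $N$ as $v$ varies. By Cayley–Hamilton, $r(B_t)=-t\,q(B_t)f(B_t)$. The derivative of the loss along this path is therefore
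$$0=-\frac{d}{dt}\Big|_{t=0}c^\top r(B_t)\,a=c^\top q(B)f(B)\,a .$$
Since the vectors $(B^\top)^jc$ span, $f(B)a=0$. The vectors $a,\dots,B^{N-1}a$ are independent and $\deg f<N$, so $f=0$. Hence $r=0$. ∎
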